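\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\tv}{\mathrm{tv}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\title{Safety of sequential quasi-Monte Carlo: The rate $N^{-3/4}$ and arbitrary observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Call a filtering algorithm safe if, with probability one, its error is small at all times simultaneously. Gerber (2025) proved that sequential quasi-Monte Carlo (SQMC) with $N$ particles is safe for a scalar linear Gaussian model in which every observation equals zero, with Kolmogorov error $N^{-1/2}$ up to logarithms. We strengthen this theorem in two ways. First, the same algorithm, driven by digital shifts of one suitably drawn net, has error $O(N^{-3/4}\sqrt{\log N})$ at all times. No choice of nets made independently of the model gives a better exponent. Second, we remove the condition on the data. We show that SQMC is not safe when the observations are generated by the model. We then give a variant that satisfies the same error bound for \emph{every} observation sequence, with a constant that does not depend on the sequence. On data from the model, its average cost is a constant multiple of that of SQMC. The upper bounds extend to a class of smooth non-Gaussian observation noises, with an arbitrarily small loss in the exponent.
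\end{abstract}

\section{Introduction}

\subsection{Context}

A particle filter (PF) tracks the filtering distributions $(\hat\eta_t)_{t\ge1}$ of a state-space model by means of weighted samples $(\hat\eta^N_t)_{t\ge1}$ of size $N$. Most long-time guarantees for PFs concern one time instant at a time, or an average over time \cite{vH,Wh,DMO}. They do not exclude occasional large errors, which matter when the filter runs unattended.

Gerber \cite{Ge} studied instead the quantity $\sup_{t\ge1}\|\hat\eta_t^N-\hat\eta_t\|$, where $\|\cdot\|$ is the Kolmogorov norm. He showed that for a PF it is almost surely at least $1/2$, whatever $N$ is. For the SQMC algorithm of \cite{GC}, his Theorem 2 bounds it almost surely by $CN^{-1/2}(\log N)^{3/2}$ when $N$ is a power of two, and by $CN^{-1/2}(\log N)^{2}$ in general. That theorem concerns a scalar linear Gaussian model with observations $y_t=0$ for all $t$.

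Two questions remain. The bound is no better than the Monte Carlo rate, so one may ask whether SQMC can beat that rate over an infinite horizon. One may also ask whether any such guarantee survives on actual data.

\subsection{Contributions of the paper}

Our main result, Theorem \ref{thm:main}, answers both questions.

The first contribution concerns the rate. We draw one random net, without reference to the model, and feed SQMC at each step with a random digital shift of it. In the setting of \cite{Ge}, with any initial distribution and any autoregressive coefficient, the error is then $O(N^{-3/4}\sqrt{\log N})$ at all times. Accuracy $\kappa$ thus requires about $\kappa^{-4/3}$ particles instead of $\kappa^{-2}$. Proposition \ref{prop:lower} shows that the exponent $3/4$ is optimal for nets chosen independently of the model, a class which includes all scrambled $(0,2)$-sequences in base 2.

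The exponent $3/4$ is familiar from jittered sampling \cite{BC}. It also appears in fixed-horizon variance bounds for array-RQMC \cite{LLT,DDPZ}. Those arguments use fresh randomness at each step, and give no control of the supremum over an infinite horizon. Once a net is reused, the particles depend on it, and ordinary concentration arguments no longer apply. We show that a random net has an expansion property, which forces the set of locations where the error is large to shrink by a power of $N$ at each step.

The second contribution concerns the data. The closest result is that of Del Moral and Gerber \cite{DG}, who extend the perturbation bound of \cite{Ge} to a large class of multivariate nonlinear models. They require the observations to be compatible with the dynamics. For a random walk this means that $(y_t)$ has bounded increments, and they point out that data generated by the model satisfy their condition only on finite horizons. Proposition \ref{prop:fail} shows that the obstruction is real: on such data SQMC fails infinitely often, and looking ahead a fixed number of steps does not help. We overcome it with an algorithm that recentres the model and recomputes its past particles over a data-dependent lag. Its error bounds are uniform over all $y\in\R^{\mathbb N}$, and the lag is bounded on average (Proposition \ref{prop:cost}). We know of no earlier almost sure, time-uniform guarantee for a particle method on a non-compact model that covers data generated by the model.

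As an intermediate step, Theorem \ref{thm:any} shows that with any nets the Gaussian mixture defined by the particles is within $N^{-1}$, up to logarithms, of the predictive distribution in total variation. As in \cite{Ge}, the state is scalar and has linear Gaussian dynamics. We do not treat the multivariate models of \cite{DG}.

\subsection{Notation and organization of the paper}

We write $F_\pi$ for the distribution function of a probability measure $\pi$ on $\R$, $F_\pi^{-1}$ for its quantile function, $\Phi$ for the standard normal distribution function, and $\lambda_2$ for planar Lebesgue measure. The total variation of a function $f$ is $V(f)$. For absolutely continuous $f$ we put $\|f\|_*=\|f\|_\infty+V(f)+V(f')$. For a signed measure $\nu$ on $\R$ let
\[
\|\nu\|=\sup_a|\nu((-\infty,a])|,\qquad \|\nu\|_\tv=\sup_{\|f\|_\infty\le1}|\nu(f)|,\qquad |\nu|_*=\sup_{\|f\|_*\le1}|\nu(f)|.
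\]
We use Koksma's inequality in the form
\begin{equation}\label{eq:koksma}
|\nu(f)|\le\big(\|f\|_\infty+V(f)\big)\sup_{I\text{ interval}}|\nu(I)|.
\end{equation}
It follows from the Jordan decomposition of $f$, since the level sets of a monotone function are intervals. Throughout, $N\ge2$. The letter $C$ denotes a finite constant which may change from line to line, and which never depends on $N$, on time or on the observations.

Section \ref{sec:model} describes the model and the algorithms, and Section \ref{sec:main} states the results. The theorems are proved in Section \ref{sec:proofs}. The remaining proofs are in Section \ref{sec:aux}.

\subsection{Reminder on nets}\label{sub:nets}

A $(0,m,2)$-net in base 2, or simply a net, is a set of $2^m$ points of $[0,1)^2$ with exactly one point in every dyadic box of area $2^{-m}$. Let $N=\sum_i2^{m_i}$ be the binary expansion of $N$. A \emph{dyadic point set} of size $N$ is a union, with multiplicity, of nets of sizes $2^{m_i}$. The first $N$ points of a $(0,2)$-sequence in base 2, scrambled or not, form such a set. By \cite[Theorem 4.7]{Ni}, the star discrepancy of a dyadic point set is at most
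\[
\delta_N:=\frac1{2N}\sum_i(m_i+3),\qquad\text{and}\qquad \frac1N\le\delta_N\le \frac{C(\log N)^2}N.
\]
Hence the proportion of its points in a product of two intervals differs from the area by at most $4\delta_N$.

The \emph{cells} of a net of size $2^m$ are the dyadic boxes of size $2^{-\lceil m/2\rceil}\times2^{-\lfloor m/2\rfloor}$. A dyadic point set thus has $N$ cells, one for each point. A set \emph{cuts} a cell if it meets the cell without containing it. A subset of the square is \emph{monotone} if, possibly after reflecting a coordinate, its indicator is non-increasing in both coordinates. Such a set cuts at most one cell on each diagonal of a grid, and therefore
\begin{equation}\label{eq:cut}
\text{a monotone set cuts at most }\textstyle\sum_i3\cdot2^{m_i/2}\le11\sqrt N\text{ cells.}
\end{equation}

A \emph{random net} of size $2^m$ is built digit by digit.
\begin{enumerate}
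\item Assign one point to each cell. This fixes the leading binary digits of both coordinates.
\item For $j=\lceil m/2\rceil,\dots,m-1$ in turn, each dyadic box of size $2^{-j}\times2^{-(m-j-1)}$ contains two points. Toss a fair coin to give them opposite $(j+1)$th digits in the first coordinate.
\item Do the same with the two coordinates exchanged, for $j=\lfloor m/2\rfloor,\dots,m-1$.
\item Choose each remaining digit by a fair coin.
\end{enumerate}
All coins are independent. Each stage creates the net property for one more shape of box, so the result is a net. Descriptions of nets by independent binary choices can be found in \cite{BF,AW}. We let $P_N=\{P^n\}_{n=1}^N$ be the union of independent random nets of sizes $2^{m_i}$.

Finally, $\oplus$ denotes digitwise addition modulo 2 in each coordinate. If $\xi$ is uniform on $(0,1)^2$, the \emph{digital shift} $P_N\oplus\xi$ is almost surely a dyadic point set, and each of its points is uniform.

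\section{Model and filtering algorithms}\label{sec:model}

\subsection{The model}

Let $\rho\in\R$ and $\sigma>0$, and consider
\begin{equation}\label{eq:ssm}
X_1\sim\eta_1,\qquad X_{t+1}=\rho X_t+\sigma W_{t+1},\qquad Y_t=X_t-E_t.
\end{equation}
Here $X_1$ and all the noise variables are independent, $W_t\sim\mathcal N(0,1)$, and $E_t$ has a density proportional to $e^{-\ell}$. We assume that, for an integer $k\ge2$ and constants $c,L>0$,
\begin{equation}\label{eq:A}
\ell\in\mathcal C^k(\R),\qquad \max_{2\le j\le k}\|\ell^{(j)}\|_\infty\le L,\qquad \ell'(x')-\ell'(x)\ge c(x'-x)-L\quad\text{for }x\le x'.
\end{equation}
The model of \cite{Ge} has $\ell(x)=cx^2/2$. Convexity is not required. For instance, \eqref{eq:A} holds for every $k$ when $E_t$ is the sum of a Gaussian variable and an independent bounded one.

Given $y=(y_t)_{t\ge1}$, put $G_t(x)=e^{-\ell(x-y_t)}$ and $M(x,\cdot)=\mathcal N(\rho x,\sigma^2)$. The filtering and predictive distributions satisfy
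\begin{equation}\label{eq:flow}
\hat\eta_t(\dd x)=\frac{G_t(x)\eta_t(\dd x)}{\eta_t(G_t)},\qquad\eta_{t+1}=\hat\eta_tM.
\end{equation}
We also put $d_1=y_1$, and $d_t=y_t-\rho y_{t-1}$ for $t\ge2$.

\subsection{SQMC and recentred SQMC}

Both algorithms take as input point sets $U_t=\{(U^n_{t,1},U^n_{t,2})\}_{n=1}^N$ in $(0,1)^2$. The first is the one studied in \cite{Ge}. It is the bootstrap PF when the points are independent and uniform, and SQMC when the $U_t$ are randomized nets.

\medskip\noindent\textbf{Algorithm 1.} Let $X_1^n=F^{-1}_{\eta_1}(U^n_{1,1})$. For $t\ge1$, let
\[
\eta_t^N=\frac1N\sum_n\delta_{X_t^n},\qquad \hat\eta_t^N=\frac{\sum_nG_t(X_t^n)\delta_{X_t^n}}{\sum_nG_t(X_t^n)},\qquad \hat X_t^n=F^{-1}_{\hat\eta^N_t}(U^n_{t+1,1}),\qquad X^n_{t+1}=F^{-1}_{M(\hat X^n_t,\cdot)}(U^n_{t+1,2}).
\]

For the second algorithm we assume that $\eta_1$ has a density proportional to $e^{-\ell_0}$, where $\ell_0$ also satisfies \eqref{eq:A}. Up to a constant, minus the log-density of $X_{1:t}$ given $y_{1:t}$ is
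\[
J_t(x)=\ell_0(x_1)+\sum_{s=2}^t\frac{(x_s-\rho x_{s-1})^2}{2\sigma^2}+\sum_{s=1}^t\ell(x_s-y_s).
\]
Write $\ell[x,z]=\ell(x+z)-\ell(x)-\ell'(x)z$. The \emph{model recentred at} $\bar x\in\R^t$ has kernel $M$, initial density proportional to $\exp(-\ell_0[\bar x_1,z])$, and potentials
\begin{equation}\label{eq:recentred}
G^{\bar x}_s(z)=\exp\big(-\ell[\bar x_s-y_s,z]-z\,\partial_sJ_t(\bar x)\big),\qquad s\le t.
\end{equation}
Let $\Lambda=2L+(1+\rho^2)/\sigma^2$, so that $|\partial_s^2J_t|\le\Lambda$.

\medskip\noindent\textbf{Algorithm 2.} Report $\eta_1^N$ as in Algorithm 1. Then, at each time $t\ge1$:
\begin{enumerate}
\item Append $\bar x_t=y_t$ to the current path $\bar x$.
\item While some $s\le t$ has $|\partial_sJ_t(\bar x)|>1$, take the largest such $s$ and replace $\bar x_s$ by $\bar x_s-\partial_sJ_t(\bar x)/\Lambda$. Let $s_t$ be the smallest index touched in steps 1 and 2.
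\item Run Algorithm 1 on the model recentred at $\bar x$, with the point sets $U_1,\dots,U_{t+1}$. The potentials with index below $s_t-1$ have not changed, so the stored run is resumed at time $\max(1,s_t-1)$.
\item Report as $\hat\eta^N_t$ the filtering estimate of this run, translated by $\bar x_t$. Report as $\eta^N_{t+1}$ its predictive estimate, translated by $\rho\bar x_t$.
\end{enumerate}

Expanding a state-space model around a posterior mode is a classical device \cite{SP}, and so is regenerating a block of past states \cite{DBS}. What matters here is that an approximate stationary point of $J_t$ is enough, and that it can be maintained cheaply.

\section{Main results}\label{sec:main}

Put $\err_t^N=\max\{\|\hat\eta_t^N-\hat\eta_t\|,\|\eta_t^N-\eta_t\|\}$. Our upper bounds hold in each of the following two settings, uniformly over the indicated set $\mathcal Y$ of observation sequences.
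\begin{itemize}
\item[(S1)] Algorithm 1 is used, $\eta_1$ is arbitrary, and $\mathcal Y=\{y:\sup_t|d_t|\le\bar d\}$ for a fixed $\bar d<\infty$.
\item[(S2)] Algorithm 2 is used, $\eta_1\propto e^{-\ell_0}$ with $\ell_0$ satisfying \eqref{eq:A}, and $\mathcal Y=\R^{\mathbb N}$.
\end{itemize}
The \emph{Gaussian case} is the one where $\ell(x)=cx^2/2$ and, in (S2) only, $\eta_1$ is Gaussian. The problem considered in \cite{Ge} is the Gaussian case of (S1) with $\bar d=0$.

\subsection{Almost sure behaviour of SQMC on data from the model}

We first explain why Algorithm 1 cannot be used in (S2).

\begin{proposition}\label{prop:fail}
Let $\ell(x)=cx^2/2$, let $\eta_1$ be Gaussian, and let the observations be generated by \eqref{eq:ssm}. Fix $N$ and a lag $m\ge0$, and assume that $\rho\ne0$ if $m\ge1$. For each $t$ let $\pi_t$ be a probability measure supported on at most $N$ points, determined by $Y_{1:t-1}$ and by randomness independent of $(X,Y)$. Let $\pi_{t,m}$ be the filtering distribution at time $t+m$ obtained by running \eqref{eq:flow} exactly, with $\pi_t$ in place of $\eta_t$. Then
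\[
\limsup_{t\to\infty}\|\pi_{t,m}-\hat\eta_{t+m}\|\ge1/2\qquad\text{almost surely.}
\]
In particular, $\limsup_t\|\hat\eta_t^N-\hat\eta_t\|\ge1/2$ almost surely for Algorithm 1 with any point sets independent of $(X,Y)$.
\end{proposition}

\subsubsection{Proof of Proposition \ref{prop:fail}}

\begin{proof}
We adapt the Borel--Cantelli argument of \cite[Proposition 2]{Ge}, with the randomness now supplied by the data. Let $\mathcal G_t$ be generated by $Y_{1:t-1}$ and the auxiliary randomness.

By the Kalman recursions, the law of $X_{t+m}$ given $X_t=x$ and $Y_{1:t+m}$ is $\mathcal N(\alpha x+\beta_t,\tau^2)$. Here $\alpha\ne0$ and $\tau^2\le1/c$ are constants, and $\beta_t$ is a function of the observations. For $m=0$ we have $\alpha=1$ and $\beta_t=\tau=0$. Thus $\pi_{t,m}$ is a mixture of these laws over the atoms $x$ of $\pi_t$. Moreover, $\hat\eta_{t+m}$ has variance at most $1/c$ and mean $\alpha S_t+\beta_t$, where $S_t=\E[X_t|Y_{1:t+m}]$.

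Fix $R>0$. Let $A_t$ be the event that $S_t$ is at distance more than $2R/|\alpha|$ from all atoms of $\pi_t$. For $t\ge2$, given $\mathcal G_t$, the variable $S_t$ is Gaussian. Its conditional variance is at least that of $\E[X_t|Y_{1:t}]$, hence at least $c\sigma^4/(1+c\sigma^2)$. The set that $S_t$ must avoid has length at most $4NR/|\alpha|$. Therefore $\P(A_t|\mathcal G_t)$ is bounded below by a positive constant. Since $A_t\in\mathcal G_{t+m+1}$, the conditional Borel--Cantelli lemma along the multiples of $m+1$ shows that $A_t$ occurs infinitely often, almost surely.

On $A_t$, consider the interval of radius $R$ around $\alpha S_t+\beta_t$. By Chebyshev's inequality, its mass is at least $1-1/(cR^2)$ under $\hat\eta_{t+m}$ and at most $1/(cR^2)$ under $\pi_{t,m}$. The Kolmogorov distance is then at least $1/2-1/(cR^2)$. Let $R\to\infty$ along the integers. The last assertion is the case $m=0$, $\pi_t=\eta_t^N$.
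\end{proof}

\subsection{Guarantees for all observation sequences}

The next result is deterministic.

\begin{theorem}\label{thm:any}
In each of the settings (S1) and (S2) there is a constant $C$ such that, whenever all the $U_t$ are dyadic point sets,
\[
\sup_{y\in\mathcal Y}\sup_{t\ge1}\|\hat\eta_t^NM-\eta_{t+1}\|_\tv\le C\delta_N\sqrt{\log N},\qquad \sup_{y\in\mathcal Y}\sup_{t\ge1}\err_t^N\le CN^{-1/2}.
\]
\end{theorem}

Its proof also extends \cite[Theorem 1]{Ge} to arbitrary data.

\begin{corollary}\label{cor:PF}
In each of the settings (S1) and (S2), let all the points $U_t^n$ be independent and uniform. Then, for every $y\in\mathcal Y$, $T\ge1$ and $q\in(0,1)$, we have $\max_{t\le T}\err_t^N\le C\sqrt{\log(2T/q)/N}$ with probability at least $1-q$.
\end{corollary}

Unusual observations affect the cost of Algorithm 2 instead of its accuracy.

\begin{proposition}\label{prop:cost}
Up to time $T$, Algorithm 2 performs at most $C\sum_{t\le T}(1+d_t^2)$ coordinate updates and steps of Algorithm 1. If the data are generated by \eqref{eq:ssm} then, almost surely, this number is at most $C'T$ for all large $T$, where the constant $C'$ does not depend on $N$.
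\end{proposition}

\subsection{The optimal time-uniform rate}

Let
\[
r_N=\begin{cases}N^{-3/4}\sqrt{\log N}&\text{in the Gaussian case,}\\ N^{-3/4+1/(2k+2)}&\text{otherwise.}\end{cases}
\]

\begin{theorem}\label{thm:main}
In each of the settings (S1) and (S2) there is a constant $C$ such that, for every $N$, the point set $P_N$ has the following property with probability at least $1-N^{-2}$. Keep $P_N$ fixed and let $U_t=P_N\oplus\xi_t$, where the $\xi_t$ are uniform on $(0,1)^2$ and have any joint law. Then
\[
\sup_{y\in\mathcal Y}\ \sup_{t\ge1}\ \err_t^N\le C\,r_N\qquad\text{almost surely.}
\]
One constant, and one event for $P_N$, serve all $\rho$ in any given compact subset of $\R\setminus\{0\}$.
\end{theorem}

The exponent $3/4$ cannot be increased, even at time $2$.

\begin{proposition}\label{prop:lower}
Let $\ell(x)=cx^2/2$ and $y_1=0$, let $\eta_1$ be a non-degenerate Gaussian law, and let $I$ be a compact interval of positive length. There is a constant $C$ such that, for all dyadic point sets $U_1$ and $U_2$ not depending on $\rho$, Algorithm 1 satisfies
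\[
\Big(\int_I\|\eta_2^N-\eta_2\|^2\,\dd\rho\Big)^{1/2}\ge\frac{N^{-3/4}}{C(\log N)^{3}}.
\]
\end{proposition}

\subsubsection{Some remarks}

Fix a good $P_N$ and take the $\xi_t$ independent. The $U_t$ are then independent randomized nets with uniform marginals, as SQMC requires, and the bound of Theorem \ref{thm:main} holds with probability one and with a non-random constant. We do not claim that $P_N$ is the beginning of a $(0,2)$-sequence. For scrambled $(0,2)$-sequences, the available result is Theorem \ref{thm:any}.

In the Gaussian case a power of $\log N$ separates the upper and lower bounds. The lower bound concerns the empirical measure, and Theorem \ref{thm:any} shows that the mixture $\hat\eta_t^NM$ is much more accurate. We have made no attempt to obtain good constants.

\section{Proof of Theorems \ref{thm:any} and \ref{thm:main} and of Corollary \ref{cor:PF}}\label{sec:proofs}

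\subsection{Preliminary results: Reduction to tame models}

Let $K\ge1$. A \emph{$K$-tame model} consists of an initial law $\eta_1$, kernels $M_t(x,\cdot)=\mathcal N(\rho x+b_t,1)$ and potentials $G_t\in\mathcal C^k(\R)$ such that
\[
|\rho|,|b_t|\le K,\qquad\eta_1([-K,K])\ge\frac1K,\qquad G_t(x)\ge\frac{e^{-Kx^2}}K,\qquad\max_{0\le j\le k}|G_t^{(j)}(x)|\le Ke^{-x^2/K}.
\]
For such a model, \eqref{eq:flow} and Algorithm 1 are read with $M_{t+1}$ in place of $M$.

\begin{lemma}\label{lem:reduce}
In each setting there are a constant $K$ and a family $\mathfrak M$ of $K$-tame models with the following property. For every $y\in\mathcal Y$ and $t\ge1$, the tuples $(\hat\eta_t^N,\hat\eta_t)$ and $(\eta^N_{t+1},\hat\eta^N_tM,\eta_{t+1})$ are images, under increasing affine maps, of the corresponding tuples for Algorithm 1 run on a model in $\mathfrak M$ with the same point sets. This model does not depend on the point sets. One family serves all $\rho$ in a bounded set.
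\end{lemma}

\begin{proof}
By \eqref{eq:A}, for all $x$ and $z$,
\[
cz^2/2-L|z|\le\ell[x,z]\le Lz^2/2,\qquad|\partial_z\ell[x,z]|\le L|z|,\qquad|\partial_z^j\ell[x,z]|\le L\quad(2\le j\le k).
\]
The same holds for $\ell_0$. So the functions $z\mapsto\exp(-\ell[x,\sigma z]-r\sigma z)$, with $x\in\R$ and $r$ bounded, are tame potentials with a common $K$. Likewise, the laws with density proportional to $\exp(-\ell_0[x,\sigma z])$ are tame initial laws. Note also that Algorithm 1 commutes with increasing affine changes of the state variable.

In (S1), use the variables $X_1/\sigma$ and $(X_s-y_s)/\sigma$ for $s\ge2$. The drifts $b_2=-y_2/\sigma$ and $b_s=-d_s/\sigma$, $s\ge3$, are bounded. The potentials $e^{-\ell(\sigma z-y_1)}$ and $e^{-\ell(\sigma z)}$ have the above form, up to constant factors.

In (S2), let $\bar x$ be the path at the end of time $t$. Expanding each term of $J_t$ gives
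\[
J_t(\bar x+z)=J_t(\bar x)+\ell_0[\bar x_1,z_1]+\sum_{s=2}^t\frac{(z_s-\rho z_{s-1})^2}{2\sigma^2}-\sum_{s=1}^t\log G_s^{\bar x}(z_s).
\]
Hence, given $y_{1:t}$, the laws of $X_t-\bar x_t$ and $X_{t+1}-\rho\bar x_t$ are the filtering and predictive distributions of the recentred model. Since $|\partial_sJ_t(\bar x)|\le1$, this model is tame after dividing the state by $\sigma$ and repeating its last potential at all later times.

In both cases we let $\mathfrak M$ be the set of models so obtained.
\end{proof}

The estimate $\eta_1^N$ has error at most $\delta_N$ for a dyadic point set. It therefore suffices to prove the theorems for Algorithm 1, uniformly over $\mathfrak M$. \emph{In the rest of this section all notation refers to a tame model.} We put $\bar G_t=G_t/\eta_t(G_t)$.

The next lemma refines \cite[Lemma 1]{Ge}. It measures local errors in a weaker norm and loses no logarithm.

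\begin{lemma}\label{lem:pert}
There is a constant $C$, depending only on $K$, such that $\eta_t(G_t)\ge1/C$ for all $t$ and the following holds. Let $\mu_1,\dots,\mu_T$ be probability measures, and put $\hat\mu_t=G_t\mu_t/\mu_t(G_t)$ and $\hat\mu_0M_1=\eta_1$. Let
\[
\Delta=\max_{t\le T}|\mu_t-\hat\mu_{t-1}M_t|_*,\qquad e_t=F_{\mu_t}-F_{\eta_t},\qquad\hat e_t=F_{\hat\mu_t}-F_{\hat\eta_t}.
\]
Then, for all $t\le T$,
\[
\|\hat\mu_tM_{t+1}-\eta_{t+1}\|_\tv\le C\Delta,\qquad|\mu_t-\eta_t|_*\le C\Delta,\qquad\|\hat e_t-\bar G_te_t\|_\infty\le C\Delta.
\]
\end{lemma}

In particular $\bar G_t(x)\le Ce^{-x^2/K}$. So the laws $\hat\eta_t$ and $\eta_{t+1}$, $t\ge1$, have uniformly sub-Gaussian tails. It follows that for $t\ge2$ the density of $\hat\eta_t$ is bounded below on each compact set, uniformly in $t$ and in the model.

Put $H_N=N^{3/2}r_N^2$. This is $\log N$ in the Gaussian case and $N^{1/(k+1)}$ otherwise.

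\begin{lemma}\label{lem:cover}
There is a set $\mathcal F_N$ of at most $e^{CH_N}$ distribution functions such that, for every model in $\mathfrak M$ and every $t$, some $F^\circ\in\mathcal F_N$ satisfies $\|F_{\hat\eta_t}-F^\circ\|_\infty\le N^{-3/4}$.
\end{lemma}

Lemmas \ref{lem:pert} and \ref{lem:cover} are proved in Section \ref{sec:aux}. Below, Lemma \ref{lem:pert} is always applied with $\mu_t=\eta_t^N$.

\subsection{Proof of Theorem \ref{thm:any} and of Corollary \ref{cor:PF}}

\begin{proof}[Proof of Theorem \ref{thm:any}]
Let $\nu_t=\eta_t^N-\hat\eta^N_{t-1}M_t$. We claim that
\begin{equation}\label{eq:local}
\|\nu_t\|\le11N^{-1/2},\qquad|\nu_t|_*\le C\delta_N\sqrt{\log N}.
\end{equation}
The condition $X_t^n\le a$ says that $U_t^n$ belongs to a monotone set of area $\hat\eta^N_{t-1}M_t((-\infty,a])$. Only the cells cut by this set contribute to the error, so the first bound follows from \eqref{eq:cut}.

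For $t=1$ the second bound follows from \eqref{eq:koksma}. For $t\ge2$, let $\chi$ be the image of $N^{-1}\sum_n\delta_{U_t^n}-\lambda_2$ under
\[
u\mapsto\big(\rho F^{-1}_{\hat\eta^N_{t-1}}(u_1)+b_t,\ \Phi^{-1}(u_2)\big).
\]
Then $\nu_t(f)=\int f(x+z)\chi(\dd x,\dd z)$, and $|\chi(I\times I')|\le4\delta_N$ for all intervals $I,I'$. Let $\|f\|_*\le1$ and $R=\sqrt{2\log N}$. The region $|z|>R$ contributes at most $2/N+4\delta_N$. For $|z|\le R$ write
\[
f(x+z)=f(x-R)+\int_{-R}^Rf'(x+v)\ind_{[v,R]}(z)\,\dd v.
\]
We have $\|f'\|_\infty\le V(f')$ because $f'$ is integrable. Applying \eqref{eq:koksma} in the variable $x$, to the first term and to the integrand for each $v$, bounds the contribution of this region by $4\delta_N(1+4R)$. This proves \eqref{eq:local}.

Lemma \ref{lem:pert} now gives the total variation bound. It also gives
\begin{equation}\label{eq:conclude}
\|e_t\|_\infty\le\|\nu_t\|+C\Delta,\qquad\|\hat e_t\|_\infty\le C\|e_t\|_\infty+C\Delta,
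\end{equation}
and the second bound of the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:PF}]
For fixed $y$, the estimates up to time $T$ come from at most $T+1$ runs of Algorithm 1 on non-random models, and each run has at most $T+1$ steps. At each step, the Dvoretzky--Kiefer--Wolfowitz inequality \cite{Ma}, applied conditionally on the earlier point sets, gives $\P(\|\nu_s\|>x)\le2e^{-2Nx^2}$. Also $|\nu_s|_*\le2\|\nu_s\|$ by \eqref{eq:koksma}. A union bound and \eqref{eq:conclude} give the result.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

If $\rho=0$ then $\|e_t\|_\infty\le\delta_N$, and the result follows from \eqref{eq:local} and \eqref{eq:conclude}. We may thus assume that $1/K\le|\rho|\le K$. By increasing $C$ we may also assume that $N$ is large. All thresholds on $N$ and all $o(\cdot)$ terms below are uniform in the model, in time and in the shifts.

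\subsubsection{Preliminary result: A Bernstein inequality for random nets}

\begin{lemma}\label{lem:bern}
Let $\psi:[0,1)^2\to[-b,b]$ depend on finitely many binary digits. Let $v$ be at least the sum, over the $N$ cells, of the variance of $\psi$ under the uniform law on the cell. Then, for $x>0$,
\[
\P\Big(\Big|\sum_n\psi(P^n)-N\lambda_2(\psi)\Big|\ge x\Big)\le2\exp\Big(-\frac{x^2}{4v+4bx}\Big).
\]
The same holds for any fixed digital shift of $P_N$.
\end{lemma}

\begin{proof}
Let $g=e^{\theta\psi}$ with $\theta\in\R$, and consider one of the nets. At any stage of its construction, let $m_n$ be the mean of $g^2$ over the box defined by the known digits of $P^n$. Let $m_n'$ be the same quantity at the next stage. Each new digit is conditionally fair, so $m_n'$ has conditional mean $m_n$.

The new digits are conditionally independent across groups of one or two points. For a group $\{n,n'\}$, the Cauchy--Schwarz inequality bounds the conditional mean of $(m_n'm'_{n'})^{1/2}$ by $(m_nm_{n'})^{1/2}$. The analogous bound holds for a single point. Hence $\prod_nm_n^{1/2}$ is a supermartingale, and after finitely many stages it equals $\prod_ng(P^n)$. Multiplying over the independent nets, we obtain
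\begin{equation}\label{eq:product}
\E\prod_ng(P^n)\le\prod_n\big(\E\,g(\tilde P^n)^2\big)^{1/2},
\end{equation}
where the $\tilde P^n$ are independent and uniform on the cells.

Since $\sum_n\E\psi(\tilde P^n)=N\lambda_2(\psi)$, the Chernoff bound for the $P^n$ at $\theta$ is at most the square root of the Chernoff bound for the $\tilde P^n$ at $2\theta$. By Bernstein's estimate, the infimum of the latter is at most $\exp(-x^2/(2v+4bx/3))$. This proves the inequality. A digital shift preserves $\lambda_2$ and permutes the cells of each net, which gives the last assertion.
\end{proof}

Inequality \eqref{eq:product} is an analogue for nets of an inequality for random permutations in \cite{CLL}.

\subsubsection{Preliminary result: Two properties of a random net}

Let $\epsilon=C_0r_N$, where $C_0\ge1$ is chosen in Lemma \ref{lem:good}. Then $N\epsilon=C_0N^{1/4}H_N^{1/2}$ and, for large $N$,
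\begin{equation}\label{eq:sizes}
\log N\le H_N\le N^{-1/12}N\epsilon,\qquad N^{1/4}\le N\epsilon\le\sqrt N,\qquad\delta_N\sqrt{\log N}=o(\epsilon).
\end{equation}
Choose $p$ with $N^2\le2^p<2N^2$, and let $\D=2^{-p}\Z\cap[0,1]$. Define three sets of integers, each with at most $N$ elements:
\[
\mathcal I=\{i:|i|\epsilon\le2\log N\},\qquad\mathcal J=\{j:|j|\epsilon\le\sqrt{2\log N}\},\qquad\mathcal L=\{l:|l|\epsilon\le\log N\}.
\]
Let $v_j$ be $\Phi(j\epsilon)$ rounded up to $\D$. For $j\in\mathcal J$ we have $\Phi((j+2)\epsilon)-\Phi((j+1)\epsilon)\ge\epsilon/(CN)>2^{-p}$. Therefore
\begin{equation}\label{eq:strip}
u_2\in[v_j,v_{j+1})\implies j\epsilon\le\Phi^{-1}(u_2)\le(j+2)\epsilon.
\end{equation}
The union of these intervals over $j\in\mathcal J$ is an interval of length at least $1-C/N$.

A \emph{profile} is a map $f:\mathcal I\to\D$. For $l\in\mathcal L$ and a shift $\xi$, put
\[
S_l(f)=\bigcup_{j\in\mathcal J}[0,f(l-j))\times[v_j,v_{j+1}),\qquad D_l^\xi(f)=\frac1N\sum_n\ind_{S_l(f)}(P^n\oplus\xi)-\lambda_2(S_l(f)).
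\]
Membership of $S_l(f)$ is read from the first $p$ digits of each coordinate. So there are at most $4N^4$ shifts to consider.

A \emph{base profile} is obtained from $F^\circ\in\mathcal F_N$, $a>0$ and $d\in\D\cup(-\D)$ as follows: round $F^\circ(i\epsilon/a)$ down to $\D$, add $d$, and truncate to $[0,1]$. Base profiles are non-decreasing in $i$. For fixed $F^\circ$ and $d$, each coordinate is a monotone function of $a$ with at most $2^p$ jumps, so at most $N2^p+1$ profiles arise. Hence there are at most $e^{CH_N}$ base profiles, with $C$ independent of $C_0$.

A profile $f$ is a \emph{$\beta$-modification} of a profile $g$ if
\begin{itemize}
\item $f$ and $g$ differ at no more than $\beta$ indices, and $|f-g|\le\epsilon\log N$;
\item no real number belongs to more than $\log N$ of the intervals $[f(i)\wedge g(i),f(i)\vee g(i))$, $i\in\mathcal I$.
\end{itemize}

\begin{lemma}\label{lem:good}
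For a suitable $C_0$ and all large $N$, with probability at least $1-N^{-2}$ the following hold for every shift $\xi$ and every base profile $g$.
\begin{itemize}
\item[(i)] $|D_l^\xi(g)|\le\epsilon$ for all $l\in\mathcal L$.
\item[(ii)] For every integer $\beta\le N$ and every $\beta$-modification $f$ of $g$, at most $\beta N^{-2/9}$ indices $l\in\mathcal L$ satisfy $|D_l^\xi(f)-D_l^\xi(g)|>\epsilon$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The set $S_l(g)$ is a monotone set minus a horizontal strip at the bottom of the square. By \eqref{eq:cut} it cuts at most $22\sqrt N$ cells. Apply Lemma \ref{lem:bern} with $v=6\sqrt N$, $b=1$ and $x=N\epsilon\le\sqrt N$. For given $(\xi,g,l)$, the probability of failure is at most $2\exp(-C_0^2H_N/28)$. There are at most $e^{CH_N}$ such triples. For $C_0$ large enough, (i) therefore fails with probability at most $N^{-2}/2$.

(ii) The case $\beta=0$ is trivial. Fix $\beta\ge1$ and let $r=\lfloor\beta N^{-2/9}\rfloor+1$. If (ii) fails for $(\xi,g,f)$, there are $r$ distinct indices $l$ and signs $s_l$ such that
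\[
\psi=\sum_ls_l\big(\ind_{S_l(f)}-\ind_{S_l(g)}\big)\qquad\text{satisfies}\qquad\sum_n\psi(P^n\oplus\xi)-N\lambda_2(\psi)\ge rN\epsilon.
\]
When $u_2\in[v_j,v_{j+1})$, the term with index $l$ vanishes at $u$ unless $u_1$ lies between $f(l-j)$ and $g(l-j)$. Hence $|\psi|\le\log N$. Also $\lambda_2(|\psi|)\le r\epsilon\log N$, so $N\lambda_2(\psi^2)\le rN\epsilon(\log N)^2$. We may take this last number as $v$ in Lemma \ref{lem:bern}. For fixed $\psi$ and $\xi$, the displayed event then has probability at most
\[
2\exp\Big(-\frac{rN\epsilon}{8(\log N)^2}\Big).
\]
Given $g$, there are at most $N^{C\beta}$ choices of $f$, and $\beta\le rN^{2/9}$. So the logarithm of the number of choices of $\xi$, $g$, $f$, the indices and the signs is at most $C(H_N+rN^{2/9}\log N)$. By \eqref{eq:sizes}, and since $2/9<1/4$, this is $o(rN\epsilon/(\log N)^2)$ uniformly in $r$. Summing over $\beta\le N$ shows that (ii) fails with probability at most $N^{-2}/2$.
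\end{proof}

\subsubsection{Proof of the theorem}

The argument below, in which a set of errors shrinks at each round, resembles the decoding of expander codes \cite{SS}.

\begin{proof}[Proof of Theorem \ref{thm:main}]
Fix $P_N$ with the two properties of Lemma \ref{lem:good}. Almost surely no coordinate of any $U_t^n$ is a dyadic rational. On this event the argument is deterministic.

Fix a model in $\mathfrak M$. Let $\Gamma\ge1$ be a bound for all the $\bar G_t$ that depends only on $K$, and put $\tau_q=(12\Gamma)^q\epsilon$. By Lemma \ref{lem:pert}, \eqref{eq:local} and \eqref{eq:sizes},
\begin{equation}\label{eq:weak}
\|\hat\eta_t^NM_{t+1}-\eta_{t+1}\|_\tv=o(\epsilon),\qquad|\eta_t^N-\eta_t|_*=o(\epsilon),\qquad|\hat e_t|\le\bar G_t|e_t|+\epsilon.
\end{equation}
We prove the following statement by induction on $t$.
\begin{quote}
$(\mathsf H_t)$: for each $q\in\{0,\dots,4\}$, the set $\{|e_t|>\tau_q\}$ is covered by fewer than $N^{(4-q)/5}$ closed intervals of length $\epsilon$.
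\end{quote}
For $q=4$ this says that $\|e_t\|_\infty\le\tau_4$. Then $\|\hat e_t\|_\infty\le2\Gamma\tau_4$ by \eqref{eq:weak}, and the theorem follows.

Since $\|e_1\|_\infty\le\delta_N\le\epsilon$, $(\mathsf H_1)$ holds. For $t\ge2$, the law $\eta_t$ has sub-Gaussian tails. The second bound in \eqref{eq:weak}, applied to a smooth cutoff function, then gives
\begin{equation}\label{eq:tails}
|e_t(x)|\le\epsilon\qquad\text{for }|x|\ge\tfrac12\log N.
\end{equation}
As $1+\epsilon^{-1}\log N<N^{4/5}$, the case $q=0$ always holds. It remains to assume $(\mathsf H_t)$, fix $q\le3$, and prove the case $q+1$ of $(\mathsf H_{t+1})$. We do this first for $\rho>0$. Put
\[
F(x)=F_{\hat\eta_t}(x/\rho),\qquad F_N(x)=F_{\hat\eta_t^N}(x/\rho),\qquad D_l=D_l^{\xi_{t+1}}.
\]

\emph{Step 1: the exceptional indices.} Let $B=\{i\in\mathcal I:|F_N(i\epsilon)-F(i\epsilon)|>2\Gamma\tau_q\}$. If $i\in B$ and $x=i\epsilon/\rho$, then $\bar G_t(x)|e_t(x)|>\Gamma\tau_q$ by \eqref{eq:weak}. This has two consequences.

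First, $|e_t(x)|>\tau_q$. So $B$ is empty if $t=1$, and in general
\[
|B|\le(K+1)N^{(4-q)/5}.
\]
Second, $\bar G_t(x)>\tau_0/\tau_4=(12\Gamma)^{-4}$, so $x$ lies in a fixed compact interval. For $t\ge2$ the density of $\hat\eta_t$ is bounded below on that interval. Hence the numbers $F(i\epsilon)$, $i\in B$, are at distance at least $\epsilon/C$ from one another.

\emph{Step 2: two profiles that bracket $F_N$.} Choose $F^\circ$ as in Lemma \ref{lem:cover}, and $d\in\D\cap[3\Gamma\tau_q,4\Gamma\tau_q]$. Let $g^\pm$ be the base profiles built from $(F^\circ,\rho,\pm d)$. Outside $B$ put $f^\pm=g^\pm$. For $i\in B$, let $f^+(i)$ and $f^-(i)$ be $F_N(i\epsilon)$ rounded up and down to $\D$. Since $N^{-3/4}+2^{-p}\le\epsilon$, we have, with $\tau=7\Gamma\tau_q$,
\begin{equation}\label{eq:bracket}
F_N(i\epsilon)-\tau\le f^-(i)\le F_N(i\epsilon)\le f^+(i)\le F_N(i\epsilon)+\tau,\qquad i\in\mathcal I.
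\end{equation}
For $i\in B$, both $f^\pm(i)$ and $g^\pm(i)$ are within $5\Gamma\tau_4=C\epsilon$ of $F(i\epsilon)$. By the separation found in Step 1, any real number lies between $f^\pm(i)$ and $g^\pm(i)$ for at most $C$ indices $i\in B$. So, for large $N$, $f^\pm$ is a $|B|$-modification of $g^\pm$. By Lemma \ref{lem:good}, for each sign,
\begin{equation}\label{eq:most}
|D_l(f^\pm)|\le2\epsilon\quad\text{for all but at most }|B|N^{-2/9}\text{ indices }l\in\mathcal L.
\end{equation}

\emph{Step 3: the error at time $t+1$.} Let $a_l=b_{t+1}+l\epsilon$ and
\[
T_l=\{u:u_1\le F_N(l\epsilon-\Phi^{-1}(u_2))\}.
\]
Then $X_{t+1}^n\le a_l$ if and only if $U_{t+1}^n\in T_l$. By \eqref{eq:weak}, $\lambda_2(T_l)=F_{\eta_{t+1}}(a_l)+o(\epsilon)$. Also, the density of $\eta_{t+1}$ is at most $1/2$.

Let $j\in\mathcal J$, $u_2\in[v_j,v_{j+1})$ and $z=\Phi^{-1}(u_2)$. By \eqref{eq:strip},
\[
F_N(l\epsilon-z)\le F_N((l-j)\epsilon)\le F_N((l+2)\epsilon-z).
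\]
The region outside these strips has area $o(\epsilon)$ and contains a proportion $o(\epsilon)$ of the points. Together with \eqref{eq:bracket}, this shows the following.
\begin{itemize}
\item Every point $U^n_{t+1}$ of $T_l$ that lies in the strips belongs to $S_l(f^+)$, and $\lambda_2(S_l(f^+))\le\lambda_2(T_{l+2})+\tau$.
\item $S_l(f^-)\subset T_{l+2}$, and $\lambda_2(S_l(f^-))\ge\lambda_2(T_l)-\tau-o(\epsilon)$.
\end{itemize}
Consequently, for $l\in\mathcal L$,
\[
e_{t+1}(a_l)\le D_l(f^+)+\tau+2\epsilon,\qquad e_{t+1}(a_{l+2})\ge D_l(f^-)-\tau-2\epsilon.
\]
For $x\in[a_l,a_{l+1}]$, monotonicity gives $e_{t+1}(a_l)-\epsilon\le e_{t+1}(x)\le e_{t+1}(a_{l+1})+\epsilon$. Combining this with \eqref{eq:tails} and \eqref{eq:most}, we get $|e_{t+1}|\le\tau+5\epsilon\le\tau_{q+1}$ outside a union of closed intervals of length $\epsilon$. Their number is at most
\[
2|B|N^{-2/9}\le2(K+1)N^{(4-q)/5-2/9}<N^{(3-q)/5}
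\]
for large $N$, because $2/9>1/5$. This completes the induction for $\rho>0$.

If $\rho<0$, write $-X^n_{t+1}=|\rho|\hat X_t^n-b_{t+1}+\Phi^{-1}(1-U^n_{t+1,2})$. The map $u_2\mapsto1-u_2$ flips every digit, so it turns $U_{t+1}$ into another digital shift of $P_N$. Steps 1 to 3, with $|\rho|$ in place of $\rho$, therefore apply to the reflections of $\eta^N_{t+1}$ and $\eta_{t+1}$. They bound the left limits of $e_{t+1}$ outside the required number of closed intervals. The complement of these intervals is open and $e_{t+1}$ is right-continuous, so the same bound holds there for $e_{t+1}$ itself.
\end{proof}

\section{Proof of Lemmas \ref{lem:pert} and \ref{lem:cover} and of Propositions \ref{prop:cost} and \ref{prop:lower}}\label{sec:aux}

\subsection{Preliminary result: Stability of tame models}

For a tame model let $Q_s(x,\dd z)=G_s(x)M_{s+1}(x,\dd z)$ and $Q_{s,t}=Q_s\cdots Q_{t-1}$, with $Q_{t,t}$ the identity. Estimates of the following type are known \cite{Wh,DHJ,DG}. We include a proof, based on the coupling argument of \cite{HM}, because we need constants that depend on $K$ alone.

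\begin{lemma}\label{lem:stab}
There are $C<\infty$ and $\gamma\in(0,1)$, depending only on $K$, such that for all $s\le t$, with $h_s=Q_{s,t}1$,
\[
\|h_s\|_\infty\le C\min\Big\{\eta_s(h_s),\inf_{[-K,K]}h_s\Big\},\qquad\|Q_{s,t}(f-\eta_t(f))\|_\infty\le C\gamma^{t-s}\eta_s(h_s)\|f\|_\infty.
\]
\end{lemma}

\begin{proof}
Fix $t$. Let $\omega_R$ be Lebesgue measure on $[-R,R]$, and put $a_s=\omega_1(h_s)$ and $n_s=\|h_s\|_\infty$. For each $R\ge1$ there is $\alpha_R>0$ such that $Q_s(x,\cdot)\ge\alpha_R\omega_R$ for $|x|\le R$. In particular $a_s\ge2\alpha_R\omega_R(h_{s+1})$.

Since $G_s(x)\le Ke^{-x^2/K}$, we can choose $R$ with $Q_s(x,[-R,R]^c)\le\alpha_1$ for all $x$ and $s$. The density of $Q_s$ is at most $K$, so $n_s\le K\omega_R(h_{s+1})+\alpha_1n_{s+1}$. Therefore
\[
\frac{n_s}{a_s}\le\frac K{2\alpha_R}+\frac12\,\frac{n_{s+1}}{a_{s+1}},
\]
and $n_s\le Ca_s$ for all $s\le t$. It follows that $h_s\ge\alpha_Rn_{s+1}/C$ on $[-R,R]$, for every $R\ge1$ and $s<t$. Also $n_s\le Kn_{s+1}$. So $n_{s+1}/n_s$ is bounded above and below, and $\mathcal V_s:=n_s/h_s\ge1$ is uniformly bounded on each compact set.

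Consider the Markov kernels $\tilde M_s(x,\dd z)=Q_s(x,\dd z)h_{s+1}(z)/h_s(x)$. Since $G_s$ is small outside a compact set, there is a constant $D$ such that
\begin{equation}\label{eq:drift}
1\le\tilde M_s\mathcal V_{s+1}=\frac{n_{s+1}}{n_s}G_s\mathcal V_s\le\tfrac12\mathcal V_s+D.
\end{equation}
The left-hand inequality shows that $\{\mathcal V_s\le8D\}$ lies in a fixed compact set. On that set $\tilde M_s(x,\cdot)\ge\alpha\omega_1/2$ for a constant $\alpha\in(0,1)$.

Let $\beta=\alpha/(2D)$, and put $\varrho_s(x,x')=\ind_{x\ne x'}(2+\beta w)$, where $w=\mathcal V_s(x)+\mathcal V_s(x')$. Couple $\tilde M_s(x,\cdot)$ and $\tilde M_s(x',\cdot)$ maximally. By \eqref{eq:drift}, the mean of $\varrho_{s+1}$ is at most $2+3\beta w/4$ if $w\ge8D$, and at most $2-\alpha+\beta w/2$ otherwise. In both cases it is at most $\gamma\varrho_s(x,x')$ for a constant $\gamma<1$. Hence $\tilde f=\tilde M_s\cdots\tilde M_{t-1}f$ satisfies
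\[
|\tilde f(x)-\tilde f(x')|\le\gamma^{t-s}\varrho_s(x,x')\|f\|_\infty.
\]

The laws $\pi_s=h_s\eta_s/\eta_s(h_s)$ satisfy $\pi_s\tilde M_s=\pi_{s+1}$, $\pi_t=\eta_t$ and $\pi_s(\mathcal V_s)=n_s/\eta_s(h_s)$. The last quantity is bounded for $s=1$, because $\eta_1([-K,K])\ge1/K$. By \eqref{eq:drift} it is bounded for all $s$. This completes the proof of the first assertion. Finally, $Q_{s,t}(f-\eta_t(f))=h_s(\tilde f-\pi_s(\tilde f))$. Its modulus is at most $C\gamma^{t-s}h_s\mathcal V_s\|f\|_\infty=C\gamma^{t-s}n_s\|f\|_\infty$, which gives the second assertion.
\end{proof}

\subsection{Proof of Lemma \ref{lem:pert}}

\begin{proof}
Lemma \ref{lem:stab} with $t=s+1$ gives $\eta_s(G_s)\ge\|G_s\|_\infty/C\ge1/(KC)$.

Put $\nu_s=\mu_s-\hat\mu_{s-1}M_s$ and $\zeta_s=\hat\mu_{s-1}M_s-\eta_s$, so that $\zeta_1=0$ and $\mu_s-\eta_s=\nu_s+\zeta_s$. Fix $t\le T+1$ and $f$ with $\|f\|_\infty\le1$. For $s\le t$ let $f_s=Q_{s,t}(f-\eta_t(f))/\eta_s(h_s)$. Then $\eta_s(f_s)=0$, and $f_s=\bar G_sM_{s+1}f_{s+1}$ for $s<t$.

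The function $M_{s+1}f_{s+1}$ and its first two derivatives are bounded by $C\|f_{s+1}\|_\infty$. The function $\bar G_s$ and its first two derivatives are bounded by $Ce^{-x^2/K}$. So Lemma \ref{lem:stab} gives $\|f_s\|_*\le C\gamma^{t-s}$ for $s<t$. Moreover,
\[
\zeta_{s+1}(f_{s+1})=\frac{\mu_s(f_s)}{\mu_s(\bar G_s)}=\frac{\nu_s(f_s)+\zeta_s(f_s)}{\mu_s(\bar G_s)},\qquad\text{and therefore}\qquad\zeta_t(f)=\sum_{s<t}\frac{\nu_s(f_s)}{\prod_{r=s}^{t-1}\mu_r(\bar G_r)}.
\]

Suppose that $\mu_r(\bar G_r)\ge\sqrt\gamma$ for all $r<t$. Then $\|\zeta_t\|_\tv\le C\Delta\sum_{s<t}\gamma^{(t-s)/2}\le C_1\Delta$. If $t\le T$, it follows that $|\mu_t(\bar G_t)-1|=|(\nu_t+\zeta_t)(\bar G_t)|\le C_2\Delta$. The constants $C_1$ and $C_2$ depend only on $K$. When $C_2\Delta\le1-\sqrt\gamma$, induction on $t$ therefore gives $\|\zeta_t\|_\tv\le C_1\Delta$ for all $t\le T+1$. Otherwise $\|\zeta_t\|_\tv\le2\le C\Delta$. This proves the first two bounds.

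For the third, fix $x$ and let $g(z)=(\bar G_t(z)-\bar G_t(x))\ind_{z\le x}$. This function is absolutely continuous, and $\|g\|_*\le C$ uniformly in $x$. We have the identity
\[
\hat e_t(x)-\bar G_t(x)e_t(x)=(\mu_t-\eta_t)(g)-F_{\hat\mu_t}(x)\,(\mu_t-\eta_t)(\bar G_t),
\]
and both terms on the right are at most $C\Delta$ in modulus.
\end{proof}

\subsection{Proof of Lemma \ref{lem:cover}}

\begin{proof}
Consider first the general case. For $t\ge2$, the first $k+1$ derivatives of $F_{\hat\eta_t}$ are uniformly bounded, and $\hat\eta_t$ has mass at most $1/N$ outside $[-C\sqrt{\log N},C\sqrt{\log N}]$. Split this interval into $CN^{3/(4k+4)}\sqrt{\log N}$ equal pieces. On each piece, replace $F_{\hat\eta_t}$ by its Taylor polynomial of degree $k$, with coefficients rounded to multiples of $1/N$. For large $N$ this gives a cover of radius $N^{-3/4}/2$, and the logarithm of its size is at most $CN^{3/(4k+4)}(\log N)^{3/2}\le CH_N$. Choosing one function $F_{\hat\eta_t}$ in each ball that contains one gives a cover of radius $N^{-3/4}$ by distribution functions.

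In (S2) the same argument applies to $t=1$. In (S1), $\hat\eta_1$ is a Lipschitz function of $y_1\in[-\bar d,\bar d]$ in total variation, so $CN$ further elements suffice.

In the Gaussian case all models in $\mathfrak M$ have the same initial law $\eta_1$. By conditioning on the first state, $\hat\eta_t$ is the law of $\alpha X+\beta+\tau Z$, where $Z\sim\mathcal N(0,1)$ is independent of $X$, and $X$ has law proportional to
\[
Q_{1,t+1}1(x)\,\eta_1(\dd x)\propto e^{-ax^2/2+bx}\eta_1(\dd x),\qquad a\ge c\sigma^2.
\]
By Lemma \ref{lem:stab}, the values of $Q_{1,t+1}1$ at $-1$, $0$ and $1$ are comparable. So $a$ and $|b|$ are bounded.

For $t=1$ we have $(\alpha,\beta,\tau)=(1,0,0)$. For $t\ge2$ and $x\in\{0,1\}$, the law $\mathcal N(\alpha x+\beta,\tau^2)$ is the filtering distribution of the $K$-tame model started from $\delta_x$. Its density is therefore at most $Ce^{-z^2/K}$, so $|\alpha|$, $|\beta|$, $\tau$ and $1/\tau$ are bounded.

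On this compact range of parameters $\E X^2$ is bounded. Hence the distribution function of $\alpha X+\beta+\tau Z$ is Lipschitz in $(a,b,\alpha,\beta,\tau)$ for the supremum norm, and that of $X$ is Lipschitz in $(a,b)$. A grid of $CN^5$ parameter values gives the required cover.
\end{proof}

\subsection{Proof of Proposition \ref{prop:cost}}

\begin{proof}
We return to the notation of Section \ref{sec:model}. By \eqref{eq:A}, $\ell$ and $\ell_0$ are bounded below, and we may take them non-negative. Each coordinate update lowers $J_t\ge0$ by at least $1/(2\Lambda)$. So the number $n_t$ of updates at time $t$ is finite.

When step 2 begins, only the indices $t-1$ and $t$ can violate the stopping rule. An update at $s$ affects only the partial derivatives with indices $s-1$, $s$ and $s+1$. Hence $t-s_t\le n_t$, and step 3 uses at most $n_t+3$ steps of Algorithm 1.

Let $u_t$ be the value of $\bar x_t-y_t$ at the end of time $t$. For $t\ge2$, step 1 raises the objective by $\ell(0)+(d_t-\rho u_{t-1})^2/(2\sigma^2)$. Its initial value is $J_1(y_1)\le C(1+d_1^2)$. Therefore
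\begin{equation}\label{eq:amort}
\sum_{t\le T}n_t\le C\sum_{t\le T}(1+d_t^2+u_t^2).
\end{equation}

To bound $u_t$, fix $t$ and let $z_s=\bar x_s-y_s$ at the end of time $t$. Let $\Pi$ be the Hessian of $\sum_{s=2}^t(z_s-\rho z_{s-1})^2/(2\sigma^2)$. It is positive semi-definite and tridiagonal, with off-diagonal entries $-\rho/\sigma^2$. We have
\[
\partial_sJ_t(\bar x)=\ell'(z_s)+(\Pi z)_s+\ind_{s=1}\ell_0'(y_1+z_1)+\sigma^{-2}\big(d_s\ind_{s\ge2}-\rho d_{s+1}\ind_{s<t}\big).
\]
By \eqref{eq:A}, $z\ell'(z)\ge cz^2-C|z|$ and $z\ell_0'(y_1+z)\ge-C(1+|d_1|)|z|$ for all real $z$. Since $|\partial_sJ_t(\bar x)|\le1$, we get
\[
cz_s^2+z_s(\Pi z)_s\le C\big(1+|d_s|+|d_{s+1}|\ind_{s<t}\big)|z_s|.
\]
Multiply by $\theta^{2(t-s)}$, where $\theta\in(0,1)$, and sum over $s$. With $w_s=\theta^{t-s}z_s$,
\[
\sum_s\theta^{2(t-s)}z_s(\Pi z)_s=w^\top\Pi w-\frac\rho{\sigma^2}(\theta+\theta^{-1}-2)\sum_{s<t}w_sw_{s+1}\ge-\frac c2|w|^2
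\]
if $\theta$ is a constant close enough to $1$. The Cauchy--Schwarz inequality now gives
\[
u_t^2\le|w|^2\le C\sum_{s\le t}\theta^{2(t-s)}(1+d_s^2).
\]
Inserting this in \eqref{eq:amort} proves the first assertion.

Under \eqref{eq:ssm} we have $d_t=\sigma W_t-E_t+\rho E_{t-1}$ for $t\ge2$. This sequence is stationary, one-dependent and square integrable. The second assertion follows from the strong law of large numbers.
\end{proof}

\subsection{Proof of Proposition \ref{prop:lower}}

The error at time 2 is a half-plane discrepancy, in a direction determined by $\rho$. Alexander's lower bound \cite{Al} uses all directions, whereas only an arc is available here. We use the Cassels--Montgomery method \cite{Mo}, which has been applied to restricted directions in \cite{BM}. The net property controls the frequencies that the arc misses.

\begin{proof}
We may take $\sigma=1$. Since $\|\eta_2^N-\eta_2\|\ge1/(2N)$, we may also take $N$ large. We write $\mathsf F\nu(\omega)=\int e^{\mathrm i\omega\cdot x}\nu(\dd x)$.

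\emph{Step 1: a Fourier bound.} Let $d\in\{1,2\}$. Let $\pi$ be a Gaussian law on $\R^d$ with bounded mean and covariance, $\pi'$ a probability measure, and $\nu=\pi'-\pi$. Suppose that $|\nu(S)|\le\delta$ for all boxes $S$, where $\delta\ge1/N$. We claim that
\begin{equation}\label{eq:fourier}
\int\frac{|\mathsf F\nu(\omega)|^2}{\prod_i(1+\omega_i^2)}\,\dd\omega\le C\delta^2(\log N)^d.
\end{equation}
Let $g(x)=\prod_ie^{-x_i}\ind_{x_i\ge0}$. By Plancherel's theorem the left side equals $(2\pi)^d\|\nu*g\|_2^2$. Since $g$ is a mixture of indicators of boxes, $\|\nu*g\|_\infty\le\delta$. Both $\pi*g$ and $\pi'*g$ have mass at most $C\delta$ outside $[-2\log N,2\log N]^d$. So $\|\nu*g\|_1\le C\delta(\log N)^d$, and \eqref{eq:fourier} follows.

\emph{Step 2: the total energy.} Let $\mu$ be the empirical measure of the points $(\hat X_1^n,\Phi^{-1}(U^n_{2,2}))$. Let $\pi=\hat\eta_1\otimes\mathcal N(0,1)$ and $\nu=\mu-\pi$. These measures do not depend on $\rho$, and $\eta_2^N-\eta_2$ is the image of $\nu$ under $(x,z)\mapsto\rho x+z$. Lemma \ref{lem:pert} with $T=1$ gives $\|\hat\eta_1^N-\hat\eta_1\|\le C\delta_N$. Hence $|\nu(S)|\le C\delta_N$ for all boxes $S$.

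Write $I=[\rho_0-r,\rho_0+r]$. For $A,B\ge1$ let
\[
\Omega=\{(\alpha+\rho_0\beta,\beta):|\alpha|\le A,\ |\beta|\le B\}.
\]
Integrate $|\mathsf F\mu|^2$ over $\Omega$ against the weight $(1-|\alpha|/A)(1-|\beta|/B)$, and expand the square. This weight has a non-negative Fourier transform, so the off-diagonal terms are non-negative. Thus $\int_\Omega|\mathsf F\mu|^2\ge AB/N$. We choose $B$ so that $AB=N(2+\|\mathsf F\pi\|_2)^2$. The triangle inequality then gives $\int_\Omega|\mathsf F\nu|^2\ge4$.

\emph{Step 3: the energy in the available directions.} By \eqref{eq:fourier} with $d=2$, the part of $\Omega$ where $|\beta|\le A/r$ contributes at most $CA^4\delta_N^2(\log N)^2$. Take $A=a(\delta_N\log N)^{-1/2}$, with the constant $a>0$ so small that this is at most $1$. For large $N$ we have $A,B\ge1$ and $B\le C\sqrt N(\log N)^{3/2}$.

On the rest of $\Omega$, substitute $\alpha=(\rho-\rho_0)\beta$, so that $\rho\in I$. Applying \eqref{eq:fourier} with $d=1$ and $\delta=2\|\eta_2^N-\eta_2\|$, we obtain
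\[
3\le\int_I\int_{|\beta|\le B}|\beta|\,|\mathsf F\nu(\rho\beta,\beta)|^2\,\dd\beta\,\dd\rho\le CB^3\log N\int_I\|\eta_2^N-\eta_2\|^2\,\dd\rho.
\]
Since $B^3\log N\le CN^{3/2}(\log N)^6$, the proposition follows.
\end{proof}

\end{document}
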